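\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\G{{\mathbb G}}
\def\IK{{\mathbb K}}
\def\P{{\mathbb P}}
\def\W{{\mathcal W}}
\def\a{\alpha}
\def\b{\beta}
\def\dd{\Delta}
\def\d{\delta}
\def\e{\varepsilon}
\def\f{\phi}
\def\s{\sigma}
\def\Var{\mathop{\rm Var}\nolimits}
\def\lel{\preccurlyeq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Double robustness of the MLE and of the nonparametric bootstrap in the current status model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the current status model, functionals such as the mean can be estimated efficiently by plugging in the nonparametric maximum likelihood estimator (MLE), provided that the density of the observation times is smooth. We show that this density need not even be continuous: smoothness of the density of the survival times can take its place. If the two densities are bounded away from zero and infinity and have H\"older exponents $\a,\b>0$, then efficiency of the MLE and consistency of the nonparametric bootstrap hold for all such pairs if and only if $\a+\b>1/2$. Below this threshold the MLE of the mean can fail to be $\sqrt n$-consistent, and bootstrap intervals can have coverage tending to zero along a subsequence, although the information bound is finite and attainable. We also show that bias is the only obstruction, and we apply the results to the smoothed MLE.
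\end{abstract}

\section{Introduction}
\label{sec:intro}
Current status data consist of one inspection time $T$ per subject and the indicator $\dd=1_{\{X\le T\}}$, where the survival time $X$ is hidden. Let $F_0$ and $G$ be the distribution functions of $X$ and $T$, with densities $f_0$ and $g$. The maximum likelihood estimator (MLE) $F_n$ of $F_0$ has a cube root rate at a fixed point (\cite{GW}), and Efron's bootstrap (\cite{efron}) does not reproduce its limit law (\cite{AH}; see also \cite{kosorok,SBW}). Functionals $\theta(F)=\int c\,dF$, such as the mean, behave better. Their information bound is
\begin{equation}
\label{bound}
\s^2=\int\frac{c'(t)^2F_0(t)\{1-F_0(t)\}}{g(t)}\,dt,
\end{equation}
and the plug-in estimator $\theta(F_n)$ was shown to attain it in \cite{GW} for the mean and in \cite{HW} for a class of linear functionals. See \cite{GJ} for an account of this smooth functional theory and \cite{GG} for interval censoring, case 2. Groeneboom and Hendrickx \cite{GH} carried the theory over to the nonparametric bootstrap. They obtained valid intervals based on the smoothed MLE (SMLE), and for a regression parameter.

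The arguments in this literature approximate the canonical gradient by a function that is constant between the jumps of the MLE. Since the gradient contains the factor $1/g$, they need $g$ to be smooth. In \cite{HW} the function $(c'/g)\circ F_0^{-1}$ is assumed to be Lipschitz, and the treatment of the SMLE in \cite{GH} assumes that $g$ has a bounded derivative. But no smoothness enters (\ref{bound}), and $g$ is used neither in computing the MLE nor in resampling. It describes an inspection schedule, which may well be irregular. So it is natural to ask when the plug-in estimator and its bootstrap actually work.

We give an answer in three steps. First, whenever $F_0$ is continuous and strictly increasing and $\int c'^2/g<\infty$, the estimator $\theta(F_n)$ is asymptotically linear with the efficient influence function \emph{around its own expectation}. The same holds in the bootstrap sample. Only the bias can therefore cause trouble. Second, if $c$ is smooth and $g$ and $f_0$ are bounded away from zero and infinity, with H\"older exponents $\a$ and $\b$, then up to logarithmic factors
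\begin{equation}
\label{product}
\bigl|E\,\theta(F_n)-\theta(F_0)\bigr|\lesssim n^{-1/3}\cdot n^{-\a/3}\cdot n^{-\b/3}+n^{-2/3}.
\end{equation}
The value $\a=0$ is allowed, so for a smooth $f_0$ the density $g$ only has to be measurable. Third, the exponent $(1+\a+\b)/3$ cannot be improved. Consequently the exact condition, both for efficiency and for the bootstrap, is $\a+\b>1/2$.

A bias of product form is the mark of a doubly robust estimator. Such estimators are usually built from estimates of both unknown functions, see \cite{vdLR}, and the difficulty of doing without an estimate of the censoring mechanism is a main theme of \cite{RR}. Here the property holds for a likelihood estimator that ignores $g$ and has no tuning parameter.

The closest earlier results on the bias are pointwise. For differentiable $f_0$ and $g$, Banerjee, Durot and Sen \cite{BDS} show that the quantiles of the MLE have bias $o(n^{-1/2})$. For isotonic regression on a regular grid, Dai, Song, Barber and Raskutti \cite{DSBR} find the sharp order $n^{-(1+\gamma)/3}$, up to logarithms, when the regression function has a $\gamma$-H\"older derivative. In our setting this derivative corresponds to $f_0/g$, so integrating a bound of that type would give $\min(\a,\b)$ where (\ref{product}) has $\a+\b$. The classical argument gives $\a$. Linear functionals of the Grenander estimator, where no design density is present, are studied in \cite{jankowski,sohl}.

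The gain comes from a symmetry. After the observation times have been made uniform, they can be rotated on a circle without changing the law of the sample. An infinitesimal rotation shows that the quantiles of the MLE are almost unbiased on the scale of $F_0$, whatever $g$ is. Finite rotations give the product form. Related perturbation arguments for the location of the maximum of Brownian motion with drift occur in \cite{janson,pimentel}, and an identity of a similar nature for the Grenander estimator underlies the multiple testing procedure of \cite{SXF}.

Section \ref{sec:model} fixes the notation, and Section \ref{sec:main} contains the main results. Section \ref{sec:applications} treats the mean and the SMLE. Section \ref{sec:discussion} lists what remains open. The proofs are collected in Section \ref{sec:appendix}.

\section{The current status model and the MLE}
\label{sec:model}
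The observations $Z_i=(T_i,\dd_i)$, $1\le i\le n$, are independent with common law $P$. The variables $X_i$ and $T_i$ are independent and take values in $[0,R]$. To handle the original sample and the bootstrap sample together, we attach to the observations a nonrandom weight vector from
\[
\W_n=\Bigl\{w\in[0,\infty)^n:\ \sum_iw_i=n,\ \sum_iw_i^2\le3n,\ \max_iw_i\le3\log n\Bigr\},\qquad n\ge2 .
\]
Let $\P_n^w$ put mass $w_i/n$ at $Z_i$, and define
\[
S_a^w(t)=n^{-1}\sum_{i=1}^nw_i(\dd_i-a)1_{\{T_i<t\}},\qquad t\in[0,R].
\]
This is a left-continuous step function. For $0<a<1$, let $U_n^w(a)$ be its largest minimizer. By the \emph{switch relation} (\cite{GJ}, p.~69), $U_n^w$ is the quantile function of the maximizer $F_n^w$ of the weighted log likelihood:
\begin{equation}
\label{switch}
F_n^w(t)=\int_0^11_{\{U_n^w(a)\le t\}}\,da .
\end{equation}
This is the usual version of the MLE. It is right-continuous, its jumps in $[0,R)$ correspond to vertices of the greatest convex minorant of the weighted cusum diagram, and any remaining mass is placed at $R$.

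The vector $\mathbf 1=(1,\dots,1)$ gives $\P_n$ and $F_n$. Their bootstrap versions $\hat\P_n$ and $\hat F_n$ correspond to $w=M_n$, where $M_n$ is multinomial$(n;1/n,\dots,1/n)$ and independent of the data. Since $n^{-1}\sum_iM_{ni}^2\to2$ in probability and $Ee^{M_{ni}}$ is bounded, $M_n\in\W_n$ with probability tending to one. We write $P_{M|Z}$ for probability given the data.

Let $c$ be absolutely continuous and not constant, and put $\theta(F)=\int c\,dF$. The canonical gradient of $\theta$ is
\[
\kappa(t,\d)=c'(t)\{F_0(t)-\d\}/g(t),
\]
with variance (\ref{bound}); see \cite{HW}. We call the MLE \emph{efficient} if $\theta(F_n)-\theta(F_0)=\int\kappa\,d\P_n+o_p(n^{-1/2})$. We call the bootstrap \emph{consistent} if, in probability,
\[
\sup_x\Bigl|P_{M|Z}\bigl\{\sqrt n\{\theta(\hat F_n)-\theta(F_n)\}\le x\bigr\}-P\bigl\{\sqrt n\{\theta(F_n)-\theta(F_0)\}\le x\bigr\}\Bigr|\longrightarrow0 .
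\]
The bias is denoted by
\[
B_n(w)=E\,\theta(F_n^w)-\theta(F_0).
\]
We use two sets of conditions.
\begin{itemize}
\item[(A0)] $F_0$ is continuous and strictly increasing on $[0,R]$, with $F_0(0)=0$. The density $g$ is positive almost everywhere on $[0,R]$, and $\int c'^2/g<\infty$.
\item[(A1)] $F_0$ and $G$ have densities with $1/L\le f_0,g\le L$ on $[0,R]$, for some $L\ge1$.
\end{itemize}
For $0\le\a\le1$, $C^\a$ is the class of measurable $h$ with $|h(x)-h(y)|\le C|x-y|^\a$ for some $C$. In particular, $C^0$ consists of all bounded measurable functions. We write $\|h\|_V$ for the supremum norm plus the total variation of $h$.

\section{Efficiency and the bootstrap for functionals of the MLE}
\label{sec:main}
We start with the random part of the error, for which no smoothness is needed.

\begin{theorem}
\label{th:variance}
Assume (A0).
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for all $n\ge2$ and $w\in\W_n$,
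\[
\Var\theta(F_n^w)\le\frac Cn\int\frac{c'(t)^2}{g(t)}\,dt .
\]
\item[(ii)] As $n\to\infty$,
\[
\sup_{w\in\W_n}\sqrt n\,E\Bigl|\theta(F_n^w)-\theta(F_0)-B_n(w)-\int\kappa\,d\P_n^w\Bigr|\longrightarrow0 .
\]
\end{itemize}
\end{theorem}

Apply (ii) with $w=\mathbf 1$, and conditionally on $M_n$. This gives
\begin{align}
\label{rep1}
\theta(F_n)-\theta(F_0)&=B_n(\mathbf 1)+\int\kappa\,d\P_n+o_p(n^{-1/2}),\\
\label{rep2}
\theta(\hat F_n)-\theta(F_n)&=B_n(M_n)-B_n(\mathbf 1)+\int\kappa\,d(\hat\P_n-\P_n)+o_p(n^{-1/2}).
\end{align}
The remainder in (\ref{rep2}) is negligible under the joint law of data and weights. By Markov's inequality it is then also negligible under $P_{M|Z}$, in probability. The central limit theorem for a sample mean and its bootstrap version (\cite{BF}) now yield the following.

\begin{corollary}
\label{cor:bias}
Under (A0), the MLE is efficient if and only if $\sqrt nB_n(\mathbf 1)\to0$. If $\sup_{w\in\W_n}\sqrt n|B_n(w)|\to0$, the bootstrap is consistent as well.
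\end{corollary}

The study of the bias rests on the next lemma.

\begin{lemma}
\label{lem:quantile}
Under (A1) there is a constant $C$, depending only on $L$, such that for all $w\in\W_n$,
\[
\int_0^1\bigl|E\,F_0(U_n^w(a))-a\bigr|\,da\le C(\log n)^Cn^{-2/3}
\]
for all large $n$. The integrand is of the same order, uniformly on compact subsets of $(0,1)$.
\end{lemma}

To see why this should be true, take $G$ uniform. Shifting the graph of $F_0$ horizontally changes the expected minimum of $S_a^w$ by a known amount. On the other hand, the derivative of a minimum with respect to a parameter is found by evaluating the derivative of the criterion at the minimizer, and this produces $F_0(U_n^w(a))$. Equating the two derivatives gives the lemma, and no regularity of $f_0/g$ is involved.

\begin{theorem}
\label{th:bias}
Assume (A1). The following bounds hold for all large $n$ and all $w\in\W_n$.
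\begin{itemize}
\item[(i)] With $C$ depending only on $L$, and for all $c$,
\[
|B_n(w)|\le C(\log n)^Cn^{-2/3}\min\bigl\{\|c'/g\|_V,\ \|c'/f_0\|_V\bigr\}.
\]
\item[(ii)] If $c'$ is Lipschitz, $g\in C^\a$ and $f_0\in C^\b$, where $\a,\b\in[0,1]$, then
\[
|B_n(w)|\le C(\log n)^C\bigl\{n^{-(1+\a+\b)/3}+n^{-2/3}\bigr\}.
\]
Here $C$ depends only on $L$, $\a$, $\b$ and the H\"older norms of $c'$, $g$ and $f_0$.
\end{itemize}
\end{theorem}

The bound by $\|c'/g\|_V$ is of Kiefer--Wolfowitz type (\cite{KW,DL}) and belongs to the classical theory. The bound by $\|c'/f_0\|_V$ and part (ii) express the double robustness. Part (ii) is sharp, already for the mean and for a fixed pair of densities.

\begin{theorem}
\label{th:sharp}
Let $c(t)=t$, and let $\a,\b>0$ with $\a+\b<1$. There exist densities $g\in C^\a$ and $f_0\in C^\b$ satisfying (A1), a constant $s_0>0$ and integers $n_j\to\infty$ such that, with $s_j=s_0n_j^{-(1+\a+\b)/3}$,
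\begin{equation}
\label{lower}
0.9\,s_j\le B_{n_j}(w)\le1.1\,s_j\qquad\text{for all }w\in\W_{n_j}\text{ and all large }j.
\end{equation}
If $\a+\b\le1/2$, the MLE is not efficient and the bootstrap is not consistent. If $\a+\b<1/2$, then along $(n_j)$ we have $\sqrt n\{\theta(F_n)-\theta(F_0)\}\to\infty$ in probability, and the coverage of the basic and percentile bootstrap intervals of any fixed level tends to zero.
\end{theorem}

Corollary \ref{cor:bias} and Theorems \ref{th:bias} and \ref{th:sharp} combine into the announced characterization.

\begin{corollary}
\label{cor:threshold}
For $\a,\b\in(0,1]$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\a+\b>1/2$.
\item[(b)] The MLE is efficient for every $c$ with Lipschitz derivative and all $g\in C^\a$, $f_0\in C^\b$ satisfying (A1).
\item[(c)] The bootstrap is consistent for all these $c$, $g$ and $f_0$.
\end{itemize}
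Moreover, (a) implies (b) and (c) also if $\a=0$ or $\b=0$.
\end{corollary}

\begin{remark}
Other resampling weights, about which \cite{GH} ask, need no further argument. It suffices that they are independent of the data, lie in $\W_n$ with probability tending to one, and are consistent for a sample mean. The Bayesian bootstrap is an example.
\end{remark}

\section{Applications}
\label{sec:applications}
\subsection{The mean and the quantiles}
Assume (A1), and let $f_0$ have bounded variation. This covers monotone, unimodal and step densities. By Theorems \ref{th:variance} and \ref{th:bias}(i), the MLE of the mean, or of any higher moment, is efficient and the bootstrap is consistent \emph{for every measurable $g$ with values in $[1/L,L]$}. The mean squared error is $O(n^{-1})$ uniformly over all such $g$.

If $f_0$ is Lipschitz, Lemma \ref{lem:quantile}, a Taylor expansion and (\ref{loc}) below show that $EU_n^w(a)-F_0^{-1}(a)$ is of order $n^{-2/3}$ up to logarithms, for fixed $a\in(0,1)$. This improves the order $o(n^{-1/2})$ in Theorem 5.1 of \cite{BDS} and removes their smoothness condition on $g$.

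\begin{remark}
The failure in Theorem \ref{th:sharp} is due to the MLE, because (\ref{bound}) is attainable under (A1) alone. Divide $[0,R]$ into $k=\lceil n^{2/3}\rceil$ equal cells $J$, and estimate the mean by $\sum_J|J|(1-\bar\dd_J)$, where $\bar\dd_J$ is the average indicator in $J$. The cell counts are $nG(J)\{1+o_p(1)\}$, uniformly in $J$. Given the $T_i$, the bias is at most $R/k$, since $F_0$ is monotone. Further, $n$ times the conditional variance tends to $\s^2$ in probability, since the cell averages of $g$ tend to $g$ in $L_1$. Lindeberg's theorem gives the limit $N(0,\s^2)$.
\end{remark}

\subsection{The smoothed maximum likelihood estimator}
Let $K$ be a symmetric probability density on $[-1,1]$ of bounded variation, with distribution function $\IK$. The SMLE (\cite{GJW}) is
\[
\tilde F_{nh}(t)=\int\IK((t-x)/h)\,dF_n(x),
\]
and $\tilde F_{nh}^*(t)$ is computed in the same way from $\hat F_n$. The following limits are known when $g$ is differentiable (\cite{GJW,GH}).

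\begin{theorem}
\label{th:SMLE}
Assume (A1). Let $t\in(0,R)$ be a Lebesgue point of $g$, let $f_0$ be continuously differentiable near $t$, and let $h\sim h_0n^{-1/5}$. Put $\s^2(t)=F_0(t)\{1-F_0(t)\}\int K^2/\{h_0g(t)\}$. Then
\[
n^{2/5}\{\tilde F_{nh}(t)-F_0(t)\}\stackrel{\mathcal D}{\longrightarrow}N\Bigl(\tfrac12h_0^2f_0'(t)\int u^2K(u)\,du,\ \s^2(t)\Bigr).
\]
Given the data, $n^{2/5}\{\tilde F^*_{nh}(t)-\tilde F_{nh}(t)\}$ converges in distribution to $N(0,\s^2(t))$, in probability.
\end{theorem}

Almost every point is a Lebesgue point. So the smoothness of $f_0$, which the SMLE needs in any case, makes smoothness of $g$ superfluous.

\section{Discussion}
\label{sec:discussion}
For linear functionals of the MLE, the nonparametric bootstrap reproduces the efficient linear term under (A0) alone. Whether the resulting intervals are valid is decided by the bias, in which the smoothness of the survival density and that of the observation density count equally.

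Some questions remain. We have not tried to remove the logarithmic factors, and for this reason the two endpoints $(\a,\b)=(0,1/2)$ and $(1/2,0)$ are not settled. The lower bound is proved along a subsequence. The bias bounds use (A1), so they do not cover unbounded supports or vanishing densities. Finally, smoothness of the censoring distribution is also assumed for interval censoring, case 2 (\cite{GG}), and in the regression example of \cite{GH}. It would be of interest to know whether the same exchange of smoothness is possible there.

\section{Appendix}
\label{sec:appendix}
\subsection{Reduction to uniform observation times}
The map $G$ is a homeomorphism of $[0,R]$ onto $[0,1]$, and the MLE is equivariant under it. We replace $T_i$ by $G(T_i)$ and put
\[
F=F_0\circ G^{-1},\quad \psi=(c'/g)\circ G^{-1},\quad\text{and under (A1),}\quad f=(f_0/g)\circ G^{-1},\quad\f=(c'/f_0)\circ G^{-1}.
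\]
Then $\|\psi\|_2^2=\int c'^2/g$. Under (A1), $F$ has density $f\in[L^{-2},L^2]$, and $\psi=\f f$.

From now on the $T_i$ are uniform and $G$ denotes Lebesgue measure on $[0,1]$. We drop the superscript $w$, and write $U$ for $U_n^w$. \emph{All estimates are uniform in $w\in\W_n$.} Let $\G_n$ be the first marginal of $\P_n$, with $\G_n(u)=\G_n([0,u))$. In an integral $\int_Jm\,d\P_n$, the set $J$ restricts the time coordinate. Define
\[
b(u)=EF_n(u)-F(u),\qquad Q(\psi)=\int_0^1\psi\,(F_n-F)\,du-\int\psi(t)\{\d-F(t)\}\,d\P_n .
\]
Integration by parts shows that $-Q(\psi)$ equals $\theta(F_n^w)-\theta(F_0)-\int\kappa\,d\P_n^w$ in the original model. In particular,
\begin{equation}
\label{Bn}
B_n(w)=-EQ(\psi)=-\int_0^1\psi b .
\end{equation}
Let $u_a=F^{-1}(a)$ and $I_a=[U(a)\wedge u_a,\,U(a)\vee u_a)$. By (\ref{switch}),
\begin{equation}
\label{layer}
F_n(v)-F(v)=\int_0^1\bigl(1_{\{U(a)\le v\}}-1_{\{u_a\le v\}}\bigr)\,da .
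\end{equation}
Finally, put
\[
H(u,a)=S_a(u)-\min_vS_a(v),\qquad D(u)=\min_{0\le a\le1}H(u,a).
\]

\begin{lemma}
For $0\le u\le v\le1$ and $x\in[0,1]$,
\begin{align}
\label{D1}
D(u)&=\int_{[0,u)}\{\d-F_n(t)\}\,d\P_n,\qquad D(0)=D(1)=0,\\
\label{D2}
H(u,x)-D(u)&=\int_0^1|\G_n(U(a))-\G_n(u)|\,1_{\{(U(a)-u)(a-x)<0\}}\,da,\\
\label{D3}
\bigl|Q(1_{[u,v)})+D(v)-D(u)\bigr|&\le\int_0^1\bigl|(\G_n-G)([u,v)\cap I_a)\bigr|\,da .
\end{align}
Relation (\ref{D1}) holds for arbitrary nonnegative weights.
\end{lemma}

\begin{proof}
The function $a\mapsto H(u,a)$ is convex, with derivative $H'(a)=\G_n(U(a))-\G_n(u)$ almost everywhere. Also $H(u,0)=\int_{[0,u)}\d\,d\P_n$. By (\ref{switch}),
\[
\int_{[0,u)}F_n\,d\G_n=\int_0^1H'(a)_-\,da=H(u,0)-D(u).
\]
Together with $H(0,0)=H(1,1)=0$, this is (\ref{D1}). By convexity, $H(u,x)-D(u)=\int_0^xH'_++\int_x^1H'_-$, which is (\ref{D2}). By (\ref{D1}), the left side of (\ref{D3}) equals $|\int_{[u,v)}(F_n-F)\,d(\G_n-G)|$. Now use (\ref{layer}).
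\end{proof}

\subsection{Proof of Theorem \ref{th:variance}}
(i) We have to show that $\Var\int\psi F_n\le C\|\psi\|_2^2/n$. Let $U^{(i)}$ and $F_n^{(i)}$ be computed with $w_i$ replaced by $0$. They do not depend on $Z_i$, so the Efron--Stein inequality (\cite{BLM}, Theorem 3.1) gives
\begin{equation}
\label{ES}
\Var\int\psi F_n\le\sum_{i=1}^nE\Bigl\{\int\psi\,(F_n-F_n^{(i)})\Bigr\}^2 .
\end{equation}

Including observation $i$ leaves the criterion unchanged on $[0,T_i]$ and adds the constant $w_i(\dd_i-a)/n$ on $(T_i,1]$. Hence $U(a)=U^{(i)}(a)$ if both lie in the same one of these two sets. Otherwise the minimizer has moved across $T_i$, to the left if $\dd_i=1$ and to the right if $\dd_i=0$. Therefore
\[
F_n-F_n^{(i)}=(2\dd_i-1)\int_0^11_{J_a}\,da,
\]
where each $J_a$ is empty or is an interval whose closure contains $T_i$.

Put $W_i(J)=\sum_{j\ne i}w_j1_J(T_j)$. The relation $D(1)=0$, applied to both sets of weights, gives
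\[
\int_0^1W_i(J_a)\,da=\Bigl|\sum_{j\ne i}w_j(F_n-F_n^{(i)})(T_j)\Bigr|=w_i|\dd_i-F_n(T_i)|\le w_i .
\]
Taking suprema over the intervals $J\subset[0,1]$ whose closure contains $T_i$, let
\[
\psi^*(T_i)=\sup_J\frac1{|J|}\int_J|\psi|,\qquad\Lambda_i=\sup_J\frac{n|J|}{1+W_i(J)} .
\]
We obtain
\begin{equation}
\label{oneout}
\Bigl|\int\psi\,(F_n-F_n^{(i)})\Bigr|\le\psi^*(T_i)\int_0^1|J_a|\,da\le\psi^*(T_i)\Lambda_i\frac{1+w_i}n .
\end{equation}

We claim that $E(\Lambda_i^2\mid T_i)\le C$. Since $\Lambda_i\le n$, we may assume $n\ge24$. By the Cauchy--Schwarz inequality at least $n/12$ of the weights are $\ge1/2$. So there are at least $n/24$ indices $j\ne i$ with $w_j\ge1/2$; call these heavy. If $\Lambda_i>x$, some $J$ has $|J|>x/n$ and contains at most $2n|J|/x$ heavy points. This $J$ contains an open interval with endpoint $T_i$ and length $\ell=2^kx/(2n)\ge|J|/4$, for some integer $k\ge0$. The latter interval holds at most $8n\ell/x$ heavy points, while the expected number is at least $n\ell/24$. For $x\ge384$, Chernoff's bound gives
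\[
P(\Lambda_i>x\mid T_i)\le2\sum_{k\ge0}\exp(-2^kx/384),
\]
and the claim follows. The Hardy--Littlewood inequality $\|\psi^*\|_2\le C\|\psi\|_2$, together with (\ref{ES}), (\ref{oneout}) and $\sum_i(1+w_i)^2\le6n$, proves (i).

\medskip
(ii) The map $\psi\mapsto Q(\psi)$ is linear, and by (i),
\begin{equation}
\label{varQ}
\Var Q(\psi)\le C\|\psi\|_2^2/n .
\end{equation}
Step functions are dense in $L_2$. It therefore suffices to prove $E|Q(1_{[0,u)})|=o(n^{-1/2})$ for each $u$. Let
\[
Y_a(\ell)=\sup_J\Bigl\{\Bigl|\int_J(\d-a)\,d(\P_n-P)\Bigr|+|(\G_n-G)(J)|\Bigr\},
\]
where $J$ runs over the subintervals of $[u_a-\ell,u_a+\ell]\cap[0,1]$. Symmetrize, and apply Doob's inequality to the partial sums taken in the order of the $T_i$. This gives $EY_a(\ell)^2\le C\ell/n$. Since $U(a)$ minimizes $S_a$,
\begin{equation}
\label{basic}
0\le H(u_a,a)\le\Bigl|\int_{I_a}(\d-a)\,d(\P_n-P)\Bigr|-\int_{I_a}|F-a| .
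\end{equation}
In particular $\int_{I_a}|F-a|\le Y_a(1)$. As $F$ is strictly increasing, $|I_a|\to0$ in probability. For every $\ell\in(0,1]$,
\[
\sqrt n\,EY_a(|I_a|)\le C\ell^{1/2}+CP(|I_a|>\ell)^{1/2}.
\]
Thus the left side is bounded uniformly in $a$, and tends to zero for each $a$. By (\ref{D3}),
\[
|Q(1_{[0,u)})|\le D(u)+\int_0^1Y_a(|I_a|)\,da .
\]
Moreover $D(u_a)\le H(u_a,a)\le Y_a(|I_a|)$ for $0<a<1$, and $D(1)=0$. Dominated convergence completes the proof. \qed

\subsection{Localization}
From here on we assume (A1), take $n$ large, and put $r=n^{-1/3}$. We write $X\lel y$ if $|X|\le C(\log n)^Cy$ outside an event of probability $O(n^{-10})$, with constants that are uniform in the nonrandom indices. The word \emph{simultaneously} means that one exceptional event serves for all the indices named. For nonrandom $X$ there is no exceptional event. For bounded $X$ and $y\ge n^{-10}$, the relation $X\lel y$ implies $E|X|\lel y$.

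We realize the indicators as $\dd_i=1_{\{\xi_i\le F(T_i)\}}$, where the $\xi_i$ are independent uniform variables, independent of the $T_i$. We let $\P_n$ and $P$ also act on functions of $(T,\xi)$. If $m$ is a nonrandom function with $|m|\le A$ and $E\{m(T,\xi)^2\mid T\}\le A'$, then
\begin{equation}
\label{bern}
\int_Jm\,d(\P_n-P)\lel(A'|J|/n)^{1/2}+A/n,\qquad\text{simultaneously for all intervals }J.
\end{equation}
For intervals with endpoints on the grid of mesh $1/n$, this is Bernstein's inequality and a union bound. Any other interval differs from such an interval by parts of two grid cells, and every cell has $\G_n$-mass $\lel1/n$.

By (\ref{basic}), and (\ref{bern}) with $m=\d$ and $m=1$, we have $|I_a|^2\lel(|I_a|/n)^{1/2}+1/n$ simultaneously in $a$. Hence, simultaneously in $a$ and $u$,
\begin{equation}
\label{loc}
U(a)-u_a\lel r,\qquad F_n(u)-F(u)\lel r,\qquad 0\le D(u)\le H(u,F(u))\lel r^2 .
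\end{equation}
Fix $\bar r=C_1(\log n)^{C_1}r\ge r$ such that the event
\[
\Omega_n=\bigl\{\sup_a|U(a)-u_a|\le\bar r\bigr\}
\]
has probability $1-O(n^{-10})$. On $\Omega_n$, the integrand in (\ref{D3}) vanishes unless $u_a\in[u-\bar r,v+\bar r]$, and it is $\lel r^2$ by (\ref{bern}). So, simultaneously in $u\le v$,
\begin{equation}
\label{primal}
\int_u^v(F_n-F)-\int_{[u,v)}\{\d-F(t)\}\,d\P_n+D(v)-D(u)\lel r^2(v-u+r).
\end{equation}

There is a companion formula for integration with respect to $F$. By (\ref{layer}), $\int_0^u(F_n-F)f$ equals $\int_0^1[\{F(u)-F(U(a))\}_+-\{F(u)-a\}_+]\,da$. Splitting the integral at $a=F(u)$ gives
\begin{equation}
\label{dual}
\int_0^u(F_n-F)f=\int_0^{F(u)}\{a-F(U(a))\}\,da+\tilde D(u),
\end{equation}
where
\[
\tilde D(u)=\int_0^1|F(U(a))-F(u)|\,1_{\{(U(a)-u)(a-F(u))<0\}}\,da .
\]
The indicator says that $u$ lies strictly between $u_a$ and $U(a)$. On $\Omega_n$ both points are then within $\bar r$ of $u$. Hence $\tilde D(u)\lel r^2$.

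\subsection{Proof of Lemma \ref{lem:quantile} and Theorem \ref{th:bias}(i)}
For real $s$, define the \emph{rotated sample} by
\[
T_i^s=T_i+s\pmod 1,\qquad\dd_i^s=1_{\{\xi_i\le F(T_i^s)\}},
\]
keeping the weights $w_i$. It has the same law as the original sample. Quantities computed from it carry the superscript $s$.

\begin{proof}[Proof of Lemma \ref{lem:quantile}]
Fix $n$ and $a$. We first prove the two inequalities
\begin{equation}
\label{sandwich}
E\int_{[0,U(a))}\frac{f(t)\,\d}{F(t)}\,d\P_n\ \le\ a\ \le\ E\int_{[0,U(a))}\frac{f(t)(1-\d)}{1-F(t)}\,d\P_n .
\end{equation}
Let $\Gamma=\min_uS_a(u)$. This is the minimum of $n^{-1}\sum_{i\in\mathcal A}w_i(\dd_i-a)$ over the initial segments $\mathcal A$ in the ordering by $T_i$. It is attained at $\mathcal A_0=\{i:T_i<U(a)\}$. Clearly $E\Gamma^s=E\Gamma$.

Let $s\downarrow0$, and say that $j$ wraps if $T_j\ge1-s$. The function $F$ is Lipschitz, with $F(0)=0$ and $F(1)=1$. So outside an event of probability $O(s^2)$, at most one index $j$ wraps, and it has $\dd_j=1$ and $\dd_j^s=0$. Such an index is last in the original ordering, and since $\dd_j=1$ it contributes nothing to $\Gamma$. It is first in the new ordering, and the other indices keep their order. Thus $\mathcal A_0$, with $j$ added if $j$ exists, is an initial segment of the rotated sample. It follows that
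\[
\Gamma^s-\Gamma\le n^{-1}\sum_iw_i\Bigl[(\dd_i^s-\dd_i)1_{\{T_i<U(a)\wedge(1-s)\}}-a1_{\{T_i\ge1-s\}}\Bigr].
\]
Both sides are bounded. For $T_i<1-s$,
\[
E(\dd_i^s-\dd_i\mid Z_1,\dots,Z_n)=(1-\dd_i)\frac{F(T_i+s)-F(T_i)}{1-F(T_i)} .
\]
Take expectations, divide by $s$, and let $s\downarrow0$. The difference quotients are dominated by the integrable variables $L^2(1-\dd_i)/\{1-F(T_i)\}$. This gives the right inequality in (\ref{sandwich}).

Next rotate by $-s$. Outside an event of probability $O(s^2)$, at most one $j$ has $T_j<s$, and it has $\dd_j=0$. This index contributes $-aw_j/n$ to $\Gamma$ and becomes the last one. Using $\mathcal A_0$ with $j$ removed, we get
\[
\Gamma^{-s}-\Gamma\le n^{-1}\sum_iw_i\Bigl[a1_{\{T_i<s\}}-(\dd_i-\dd_i^{-s})1_{\{s\le T_i<U(a)\}}\Bigr].
\]
For $T_i\ge s$, the conditional expectation of $\dd_i-\dd_i^{-s}$ is $\dd_i\{F(T_i)-F(T_i-s)\}/F(T_i)$. The left inequality follows in the same way.

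Now let $m=f(t)(1-\d)/\{1-F(t)\}$. We have $\int_{[0,u)}m\,dP=F(u)$, and $\int_{[0,u_a)}m\,d(\P_n-P)$ has mean zero. So the right inequality in (\ref{sandwich}) implies
\[
a-EF(U(a))\le E\Bigl|\int_{I_a}m\,d(\P_n-P)\Bigr| .
\]
Suppose that $1-a\ge2L^2\bar r$. Then $1-F\ge(1-a)/2$ within distance $\bar r$ of $u_a$. Apply (\ref{bern}) to the restriction of $m$ to this neighborhood, with $A=A'=C/(1-a)$. This shows that the last integral is $\lel r^2(1-a)^{-1/2}$. On the exceptional event the integral is at most $1+\int m\,d\P_n$ in absolute value. This variable is bounded in $L_{3/2}$, because $\int m^{3/2}dP\le L\int f(1-F)^{-1/2}=2L$. By H\"older's inequality, the exceptional event contributes $O(n^{-10/3})$ to the expectation.

The left inequality in (\ref{sandwich}) is treated likewise, with $m=f(t)\d/F(t)$. Hence
\[
EF(U(a))-a\lel r^2\{a(1-a)\}^{-1/2}\qquad\text{if }a\wedge(1-a)\ge2L^2\bar r .
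\]
The remaining values of $a$ form a set of measure $\lel r$, on which $EF(U(a))-a\lel r$ by (\ref{loc}). Integration over $a$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bias}(i)]
By (\ref{loc}) and (\ref{primal}), $E|Q(1_{[0,u)})|\lel r^2$ uniformly in $u$. A function $\psi$ of bounded variation is, outside a countable set, a mixture of the indicators $1_{[0,u)}$ with respect to a signed measure of total mass at most $\|\psi\|_V$. Hence
\begin{equation}
\label{QV}
E|Q(\psi)|\lel r^2\|\psi\|_V .
\end{equation}
By (\ref{dual}) and Lemma \ref{lem:quantile}, $\int_0^ufb\lel r^2$ uniformly in $u$. The same mixture argument gives
\begin{equation}
\label{phiV}
\int_0^1\f fb\lel r^2\|\f\|_V .
\end{equation}
In view of (\ref{Bn}) and $\psi=\f f$, these are the two bounds claimed.
\end{proof}

\subsection{Proof of Theorem \ref{th:bias}(ii)}
We need three lemmas. In these, $f\in C^\gamma$ for some $\gamma\in[0,1/2]$. Let $\tilde r=2L^4\bar r$ and $I=[2\tilde r,1-2\tilde r]$. For $s\ge0$ and $t<1-s$, put
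\[
k_s(t)=F(t+s)-F(t),\qquad m_s(t,\xi)=1_{\{F(t)<\xi\le F(t+s)\}}-k_s(t),
\]
and let $m_s=0$ for $t\ge1-s$. Given $T$, the variable $m_s(T,\xi)$ has mean zero and variance at most $L^2s$. Therefore
\begin{equation}
\label{ms}
|k_s(t)-k_s(u)|\le Cs^\gamma|t-u|,\qquad\int_Jm_s\,d\P_n\lel r^2(s^{1/2}+r),
\end{equation}
where the second bound holds simultaneously for all intervals with $|J|\le\tilde r$. We also define
\[
\tilde b(v)=f(v)\bigl\{b(v)+EF(U(F(v)))-F(v)\bigr\}.
\]
By (\ref{dual}) and Lemma \ref{lem:quantile},
\begin{equation}
\label{btilde}
\int_0^u\tilde b=E\tilde D(u),\qquad\|\tilde b-fb\|_1\lel r^2 .
\end{equation}

\begin{lemma}
\label{lem:shift}
For each $s\in[0,1]$, simultaneously for all $u$ with $u,u+s\in I$,
\begin{equation}
\label{shift}
|D^s(u+s)-D(u)|+|H^s(u+s,F(u+s))-H(u,F(u))|\lel r^2(s+r)^\gamma .
\end{equation}
Consequently, for all intervals $J\subset I$,
\begin{equation}
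\label{increments}
\Bigl|\int_Jb\Bigr|+\Bigl|\int_J\tilde b\Bigr|\lel r^2(|J|+r)^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Work on $\Omega_n\cap\Omega_n^s$, and put $x=F(u)$. The derivative of $a\mapsto H(u,a)$ is $\le0$ for $a<F(u-\bar r)$ and $\ge0$ for $a>F(u+\bar r)$. So the minimum $D(u)$ is attained at some $a=x+z$ with $|z|\le L^2\bar r$. For all $z$ in this range we have $0<x+z<1$ and $|U(x+z)-u|\le\tilde r$. Hence
\[
H(u,x+z)=\max_{|y|\le\tilde r}\{S_{x+z}(u)-S_{x+z}(u+y)\},\qquad D(u)=\min_{|z|\le L^2\bar r}H(u,x+z).
\]
The same formulas hold for the rotated sample, with $u+s$ and $F(u+s)$ in place of $u$ and $x$. They involve the same indices $i$, and none of these wraps. For given $y$ and $z$, the two expressions in braces differ by
\[
\pm\int_J\bigl\{m_s(t,\xi)+k_s(t)-k_s(u)\bigr\}\,d\P_n,
\]
where $J$ is the half-open interval between $u$ and $u+y$. Note that $z$ has cancelled. By (\ref{ms}) and $\G_n(J)\lel r$, the difference is $\lel r^2(s^{1/2}+r+s^\gamma)$. Since $\gamma\le1/2$, this proves (\ref{shift}).

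The rotated sample has the law of the original one. So the increments of $u\mapsto ED(u)$ and of $u\mapsto EH(u,F(u))$ over an interval $J\subset I$ are $\lel r^2(|J|+r)^\gamma$. Taking expectations in (\ref{primal}) gives (\ref{increments}) for $b$.

For $|v-u|\le\bar r$ we have, simultaneously,
\[
F(v)-F(u)-f(u)\{\G_n(v)-\G_n(u)\}\lel r^{1+\gamma}.
\]
Compare the definition of $\tilde D(u)$ with (\ref{D2}), recalling that only a set of values $a$ of measure $\lel r$ contributes. We get
\[
\tilde D(u)-f(u)\{H(u,F(u))-D(u)\}\lel r^{2+\gamma}.
\]
By (\ref{loc}) and $f\in C^\gamma$, the increments of $E\tilde D$ obey the same bound as those of $ED$. With (\ref{btilde}), this is (\ref{increments}) for $\tilde b$.
\end{proof}

The proof of the next lemma follows the idea of the breakpoint lemma in \cite{DSBR}, which is to compare locally with a sample that has constant mean. We use Baxter's combinatorial lemma \cite{baxter}: if $k\ge1$ planar vectors in general position are added in uniformly random order, then the convex hull of their partial sums, including the origin, has $2\sum_{j\le k}1/j$ extreme points on average. Extreme points persist under small perturbations. So this number is an upper bound for arbitrary vectors.

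\begin{lemma}
\label{lem:jumps}
The number $N$ of jumps of $F_n$ in $I$ satisfies $EN\lel1/r$.
\end{lemma}

\begin{proof}
Partition $I$ into intervals $J$ with $|J|\le rd_J^{1/3}/\log n$, where $d_J\ge r$ is the distance from $J$ to $\{0,1\}$. By treating the dyadic ranges of this distance separately, one sees that $O(r^{-1}\log n)$ intervals suffice.

Fix $J$. Add the vectors $(w_i,w_i\dd_i)$ with $T_i\in J$ in the order of the $T_i$, and let $N_J$ be the number of extreme points of the convex hull of the partial sums. A jump of $F_n$ in $J$ gives an extreme point of the convex hull of the whole cusum diagram, and hence one of the piece belonging to $J$. Distinct jumps give distinct points. So $N\le\sum_JN_J$.

Let $p$ be the value of $F$ at an endpoint of $J$. Let $P'$ be the law of the sample when the success probability $F(t)$ is replaced by $p$ for $t\in J$. Under $P'$, given which $T_i$ fall in $J$ and given their indicators, the order of these points is uniformly random. Thus $E'N_J\le2(1+\log n)$.

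On $J$, both $F$ and $1-F$ are at least $d_J/L^2$, and $|F-p|\le L^2|J|$. So the log likelihood ratio of the true law to $P'$ is a sum of $n$ independent terms, each bounded in absolute value by $C|J|/d_J\le Cr^{1/3}$. Under the true law, the mean and the second moment of each term are at most $C|J|^3/d_J\le C/(n\log^3n)$. By Bernstein's inequality, the sum exceeds $1$ with probability at most $\exp(-C^{-1}\log^3n)$. Hence
\[
EN_J\le e\,E'N_J+(n+1)\exp(-C^{-1}\log^3n)=O(\log n).\qedhere
\]
\end{proof}

The following is an integrated analogue, for random design and weights, of the bias bound in \cite{DSBR}.

\begin{lemma}
\label{lem:L1}
We have $\|b\|_1+\|\tilde b\|_1\lel r^{1+\gamma}$.
\end{lemma}

\begin{proof}
Let $I'=\{v\in I:v+r\in I\}$. Fix $s\in[0,r]$ and put
\[
d(v)=(F_n^s-F)(v+s)-(F_n-F)(v)=F_n^s(v+s)-F_n(v)-k_s(v).
\]
Apply (\ref{primal}) to both samples, subtract, and use (\ref{ms}) and (\ref{shift}). This gives
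\begin{equation}
\label{dJ}
\int_Jd\lel r^{2+\gamma},\qquad\text{simultaneously for all intervals }J\subset I'\text{ with }|J|\le r.
\end{equation}
Divide $I'$ into at most $N+r^{-1}+1$ intervals of length at most $r$, on each of which $F_n$ is constant. On such an interval $J$, (\ref{ms}) shows that $d$ is within $Cr^{1+\gamma}$ of a nondecreasing function. Split $J$ at the point where that function changes sign, and apply (\ref{dJ}) to the two parts. We obtain $\int_J|d|\lel r^{2+\gamma}$. By Lemma \ref{lem:jumps},
\[
\int_{I'}|b(v+s)-b(v)|\,dv\le E\int_{I'}|d|\lel r^{1+\gamma},
\]
uniformly in $s\in[0,r]$. Now
\[
|b(v)|\le\frac1r\Bigl|\int_v^{v+r}b\Bigr|+\frac1r\int_0^r|b(v+s)-b(v)|\,ds .
\]
Integrating over $I'$ and using (\ref{increments}), we find $\int_{I'}|b|\lel r^{1+\gamma}$. The complement of $I'$ contributes $\lel r^2$, by (\ref{loc}). The bound for $\tilde b$ follows from (\ref{btilde}).
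\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bias}(ii)]
Take $\gamma=\min(\a,\b,1/2)$ and $\mu=\max(\a,\b)$. Then $\min(\mu+\gamma,1)=\min(\a+\b,1)$. The time change is bi-Lipschitz, so $f\in C^\gamma$, $\psi\in C^\a$ and $\f\in C^\b$. Put $(\zeta,\nu)=(\psi,b)$ if $\a\ge\b$, and $(\zeta,\nu)=(\f,\tilde b)$ otherwise. In both cases $\zeta\in C^\mu$, and by (\ref{loc}) and (\ref{btilde}),
\[
\int_0^1\psi b-\int_I\zeta\nu\lel r^2 .
\]
Divide $I$ into $2^j$ equal cells, and let $\zeta_j$ be the step function formed by the cell averages of $\zeta$. Put $\zeta_{-1}=0$, and choose $k$ with $2^{-k}\le r<2^{1-k}$. The difference $\zeta_j-\zeta_{j-1}$ is constant on each of the $2^j$ cells and is $O(2^{-j\mu})$. Further, $\|\zeta-\zeta_k\|_\infty=O(r^\mu)$ on $I$. By (\ref{increments}) and Lemma \ref{lem:L1},
\begin{align*}
\int_I\zeta\nu&=\sum_{j=0}^k\int_I(\zeta_j-\zeta_{j-1})\nu+\int_I(\zeta-\zeta_k)\nu\\
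&\lel r^2\sum_{j=0}^k2^{j(1-\mu-\gamma)}+r^{1+\mu+\gamma}\ \lel\ r^{1+\min(\a+\b,1)}.
\end{align*}
By (\ref{Bn}), this is the assertion.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}
We add to $F$ an oscillation whose wavelength is a small multiple of $r$, and to $\psi$ an oscillation in phase with it. The functional then changes, while the MLE hardly reacts. To include the case $\a+\b=1/2$, the second fact is needed without logarithmic factors.

\begin{lemma}
\label{lem:TV}
Let $F$ and $F+\eta$ be distribution functions on $[0,1]$ with densities in $[1/2,2]$, where $\eta$ vanishes outside $[1/4,3/4]$. There is an absolute constant $C_0$ such that, for all bounded measurable $\Psi$ and all $a\in(0,1)$,
\[
\bigl|E_{F+\eta}\Psi(U(a))-E_F\Psi(U(a))\bigr|\le C_0\|\Psi\|_\infty\|\eta\|_\infty/r .
\]
\end{lemma}

\begin{proof}
Let $F^\tau=F+\tau\eta$ for $0\le\tau\le1$. Then
\[
\frac d{d\tau}E_{F^\tau}\Psi(U(a))=E_{F^\tau}\Bigl[\Psi(U(a))\sum_i\dot\ell_i\Bigr],\qquad
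\dot\ell_i=\frac{\eta(T_i)\{\dd_i-F^\tau(T_i)\}}{F^\tau(T_i)\{1-F^\tau(T_i)\}} .
\]
Note that $1/8\le F^\tau\le7/8$ on $[1/4,3/4]$. Fix $\tau$, and let $u_a$ and $Y_a$ refer to $F^\tau$. If $\ell<|U(a)-u_a|\le2\ell$, then (\ref{basic}) gives $Y_a(2\ell)\ge\ell^2/4$, and this has probability at most $C/(n\ell^3)$. Summing over dyadic values of $\ell$,
\[
P\{|U(a)-u_a|>2^kr\}\le C2^{-3k}.
\]
Let $U_k$ be the largest minimizer of $S_a$ on $J_k=[u_a-2^kr,u_a+2^kr]\cap[0,1]$. Put $X_0=\Psi(U_0)$ and $X_k=\Psi(U_k)-\Psi(U_{k-1})$ for $k\ge1$, so that $\Psi(U(a))=\sum_{k\ge0}X_k$. For $k\ge1$, $X_k$ vanishes if $U(a)\in J_{k-1}$. Hence $EX_k^2\le C\|\Psi\|_\infty^22^{-3k}$.

The variable $X_k$ depends only on the observations with $T_i\in J_k$. Given all the times and the indicators in $J_k$, the other scores $\dot\ell_i$ have mean zero. By the Cauchy--Schwarz inequality,
\[
\Bigl|E\Bigl[X_k\sum_i\dot\ell_i\Bigr]\Bigr|=\Bigl|E\Bigl[X_k\sum_i\dot\ell_i1_{J_k}(T_i)\Bigr]\Bigr|\le C\|\Psi\|_\infty2^{-3k/2}\,\|\eta\|_\infty(n2^kr)^{1/2}.
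\]
Since $(nr)^{1/2}=1/r$, summation over $k$ and integration over $\tau$ give the result.
\end{proof}

\emph{The construction.} Put $\gamma=\min(\a,\b)<1/2$ and $\mu=\max(\a,\b)<1$. Let $\chi$ be a smooth function of period one that vanishes near the integers, with $|\chi|\le1$, $\int_0^1\chi=0$ and $a_\chi=\int_0^1\chi^2>0$. Fix an integer $q\ge40C_0/a_\chi$. For positive integers $l_j$ with $l_{j+1}\ge2l_j$, to be chosen below, let
\[
n_j=(4l_j)^3,\qquad r_j=n_j^{-1/3},\qquad\lambda_j=r_j/q,\qquad\chi_j(u)=\chi(u/\lambda_j)1_{[1/4,3/4]}(u).
\]
Each $\chi_j$ is smooth and consists of whole periods. For a small $\e>0$, define
\[
\eta_j=\e\lambda_j^{1+\gamma}\chi_j,\qquad\rho_j=\e\lambda_j^\mu\chi_j,\qquad s_j=\int\rho_j\eta_j=\tfrac12\e^2a_\chi\lambda_j^{1+\a+\b}.
\]
Start from $F^{[0]}(u)=u$ and $\psi^{[0]}=\f^{[0]}=1$. Put $F^{[j]}=F^{[j-1]}+\eta_j$, with derivative $f^{[j]}$, and
\[
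\begin{array}{lll}
\psi^{[j]}=\psi^{[j-1]}+\rho_j,&\f^{[j]}=\psi^{[j]}/f^{[j]},&\text{if }\a\ge\b,\\[3pt]
\f^{[j]}=\f^{[j-1]}+\rho_j/f^{[j]},&\psi^{[j]}=\f^{[j]}f^{[j]},&\text{if }\a<\b .
\end{array}
\]

We use the following elementary fact. If $0<\omega<1$, $\|h_j\|_\infty\le\lambda_j^\omega$ and $\|h_j'\|_\infty\le\lambda_j^{\omega-1}$, then the series $\sum_jh_j$ and its partial sums have $C^\omega$-norm bounded by a constant depending only on $\omega$. To bound an increment over $[x,y]$, split the sum at $\lambda_j\approx|x-y|$.

Up to a factor $C\e$, the fact applies to $\eta_j'$ with $\omega=\gamma$. It then applies to $\rho_j$ and to $\rho_j/f^{[j]}$ with $\omega=\mu$, since $f^{[j]}\ge1/2$ for small $\e$ and $\|(f^{[j]})'\|_\infty\le C/\lambda_j$. So we can fix $\e$, independently of $(l_j)$, such that all $f^{[j]}$, $\psi^{[j]}$ and $\f^{[j]}$ take values in $[1/2,2]$. They converge uniformly to limits $f$, $\psi$ and $\f$, where $\psi=\f f$, $\psi\in C^\a$ and $\f\in C^\b$. Let $F$ be the primitive of $f$.

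To return to the original time scale, let the observation distribution have quantile function $u\mapsto\int_0^u\psi$. In this paragraph we denote that distribution by $G$, and we put $F_0=F\circ G$. Then $g=1/(\psi\circ G)\in C^\a$ and $f_0=1/(\f\circ G)\in C^\b$, and (A1) holds on $[0,\int_0^1\psi]$. For $c(t)=t$, the reduced form of this model is $(F,\psi)$. A linear change of time gives any prescribed $R$, and multiplies the bias by a constant.

\emph{Choice of $l_j$.} Suppose that $l_1,\dots,l_{j-1}$ have been chosen. Take $n=n_j$, write $E_i$ for expectation under $F^{[i]}$, and put $b^{[i]}=E_iF_n-F^{[i]}$. Then
\[
\int\psi^{[j]}b^{[j]}+s_j=\int(\psi^{[j]}-\rho_j)b^{[j]}+\int\rho_jb^{[j-1]}+\int\rho_j(E_jF_n-E_{j-1}F_n).
\]
We bound the three terms on the right.

The function $\psi^{[j]}-\rho_j$ equals $\psi^{[j-1]}$ if $\a\ge\b$, and $\f^{[j-1]}f^{[j]}$ otherwise. The functions $\psi^{[j-1]}$ and $\f^{[j-1]}$ are smooth and do not depend on $l_j$. The constants in (\ref{QV}) and (\ref{phiV}) depend only on the bounds for the density. So the first term is $\lel r_j^2$ as $l_j\to\infty$.

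The distribution function $F^{[j-1]}$ is smooth and does not depend on $l_j$. By Lemma \ref{lem:L1}, applied with exponent $1/2$, the second term is $\lel r_j^{\mu+3/2}$. As $\mu+\gamma<1$ and $\gamma<1/2$, both terms are $o(s_j)$ as $l_j\to\infty$.

For the third term, put $\Psi(u)=\int_u^1\rho_j$. Then $\|\Psi\|_\infty\le\e\lambda_j^{1+\mu}$, and $\int\rho_jF_n=\int_0^1\Psi(U(a))\,da$ by (\ref{switch}). By Lemma \ref{lem:TV}, the third term is at most
\[
C_0\e^2\lambda_j^{2+\a+\b}/r_j=\frac{2C_0}{a_\chi q}\,s_j\le\frac{s_j}{20}
\]
in absolute value.

We can therefore take $l_j$ so large that $|\int\psi^{[j]}b^{[j]}+s_j|\le s_j/15$ for all $w\in\W_{n_j}$. For $j\ge2$ we also require $\lambda_j^\gamma\le n_{j-1}^{-3}$. The second requirement gives
\[
\|\psi-\psi^{[j]}\|_\infty+\|F-F^{[j]}\|_\infty=O(n_j^{-3}).
\]
Samples of size $n_j$ from $F$ and from $F^{[j]}$, generated with the same $(T_i,\xi_i)$, differ with probability $O(n_j^{-2})$. So replacing $(F^{[j]},\psi^{[j]})$ by $(F,\psi)$ changes the bias by $O(n_j^{-2})=o(s_j)$. By (\ref{Bn}), this proves (\ref{lower}).

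\emph{Consequences.} Let $\a+\b\le1/2$, $n=n_j$ and $x_j=\sqrt{n_j}\,s_j/2$. Then $x_j$ is a positive constant if $\a+\b=1/2$, and tends to infinity otherwise. By Corollary \ref{cor:bias}, the MLE is not efficient. By (\ref{lower}), $B_n(\mathbf 1)\ge0.9s_j$, while $|B_n(M_n)-B_n(\mathbf 1)|\le0.2s_j$ with probability tending to one. Let $\Phi$ be the standard normal distribution function. In the notation of Section \ref{sec:main}, (\ref{rep1}) and (\ref{rep2}) give
\begin{align*}
P\bigl\{\sqrt n\{\theta(F_n)-\theta(F_0)\}\le x_j\bigr\}&\le\Phi(-0.8x_j/\s)+o(1),\\
P_{M|Z}\bigl\{\sqrt n\{\theta(\hat F_n)-\theta(F_n)\}\le x_j\bigr\}&\ge\Phi(0.6x_j/\s)-o_p(1).
\end{align*}
So the bootstrap is not consistent.

If $x_j\to\infty$, then with probability tending to one $\theta(F_n)-\theta(F_0)>s_j/2$, while any fixed quantile of the bootstrap law of $\theta(\hat F_n)-\theta(F_n)$ lies in $[-s_j/2,s_j/2]$. The basic and percentile intervals are then contained in $[\theta(F_n)-s_j/2,\,\theta(F_n)+s_j/2]$, and so they miss $\theta(F_0)$. \qed

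\subsection{Proof of Theorem \ref{th:SMLE}}
The SMLE is the plug-in estimator for $c_h(x)=\IK((t-x)/h)$. Let $\psi_h$ be the reduced form of $c_h'/g$, and let $\psi_h^0$ be the reduced form of $c_h'/g(t)$. We have
\[
\|\psi_h^0\|_V=O(h^{-1}),\qquad\|c_h'/f_0\|_V=O(h^{-1}),\qquad\|\psi_h-\psi_h^0\|_2^2=o(h^{-1}).
\]
The last relation holds because $t$ is a Lebesgue point of $g$ and $1/L\le g\le L$. By (\ref{QV}), (\ref{varQ}) and Theorem \ref{th:bias}(i),
\begin{align*}
E|Q(\psi_h)|&\le2E|Q(\psi_h^0)|+\{\Var Q(\psi_h-\psi_h^0)\}^{1/2}+|EQ(\psi_h)|\\
&\le C(\log n)^Cn^{-7/15}+o((nh)^{-1/2})=o(n^{-2/5}).
\end{align*}

We return to the notation of Section \ref{sec:applications}, and put $\kappa_h(x,\d)=c_h'(x)\{F_0(x)-\d\}/g(x)$. Since the bound is uniform in $w\in\W_n$,
\begin{align*}
\tilde F_{nh}(t)&=\int c_h\,dF_0+\int\kappa_h\,d\P_n+o_p(n^{-2/5}),\\
\tilde F_{nh}^*(t)-\tilde F_{nh}(t)&=\int\kappa_h\,d(\hat\P_n-\P_n)+o_p(n^{-2/5}).
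\end{align*}
By Taylor's formula, $\int c_h\,dF_0=F_0(t)+\frac12h^2f_0'(t)\int u^2K(u)\,du+o(h^2)$. Furthermore $\int\kappa_h\,dP=0$ and $|\kappa_h|\le C/h$, and the Lebesgue point property gives $h\int\kappa_h^2\,dP\to h_0\s^2(t)$. By Chebyshev's inequality, $h$ times the sample variance of the $\kappa_h(Z_i)$ has the same limit in probability. Since $nh\to\infty$, Lindeberg's theorem applies to the first linear term, and conditionally on the data to the second. \qed

\end{document}
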